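# A short proof that Pauli commuting local Hamiltonians are learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Liu [Liu20] says that a Pauli commuting local Hamiltonian with unknown terms can be learned efficiently from its Gibbs state if its tableau has full rank or is sparse. We give a short proof from first principles. Each qubit is measured in a random Pauli basis, and a greedy classical procedure processes the outcomes. The key point is that a Pauli string can give a non-zero signal only if it is a product of terms, so the greedy procedure stays inside a commutative algebra without having to identify it. The proof needs no diagonalizing circuit and quotes no theorem on learning Markov random fields. The Clifford circuit has depth one instead of linear depth.

## 1 Introduction

Recovering interactions from equilibrium samples is a basic task in statistics. Its quantum version asks for a local Hamiltonian $H$, given copies of the Gibbs state $\rho=e^{-H}/\mathrm{Tr}\,e^{-H}$, where the inverse temperature is absorbed into $H$. If the terms of $H$ commute, then $\rho$ is a classical distribution in some basis. However, that basis is unknown, and passing to it may destroy locality.

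**Interaction screening: the classical model.** Let $x\in\{\pm1\}^n$ have probability proportional to $e^{-h(x)}$, and let $h^j$ be the part of the multilinear polynomial $h$ that involves $x_j$. Reweighting by $e^{h^j(x)}$ makes the distribution invariant under flipping $x_j$. It follows that $h^j$ minimizes the convex function $g\mapsto\mathbb E\,e^{g(x)}$ among functions $g$ that are odd in $x_j$. This is the *interaction screening* principle of Vuffray, Misra, Lokhov and Chertkov [VMLC16], extended to higher-order interactions in [VML20]. Klivans and Meka [KM17] learn such models by multiplicative weights.

**Learning from Gibbs states: earlier work.** Liu [Liu20] reduces the Pauli commuting case to the classical one. His argument finds candidate terms by measuring commutators, diagonalizes them by a five-stage tableau reduction, and compiles the result to linear depth using [BM20]. It then calls a learner for Markov random fields and transforms the answer back.

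We know of no other proof of his theorem, and the later results we know of have different hypotheses. The short note [AAKS21] treats commuting Hamiltonians on a known lattice. The algorithms of [BLMT24, CAN25] allow non-commuting terms, but these must be known and have bounded degree. Unknown terms are handled in [LTW26] for bounded degree at high temperature, and in [Ber26] for lattices at any temperature. In Liu's theorem the interaction graph is unknown and has no geometry, and its degree may be logarithmic, or even linear in the full-rank case.

### 1.1 Main result: learning with a depth-one circuit

A *Pauli string* is an element $P\in\{I,X,Y,Z\}^{\otimes n}$, and its weight $|P|$ is the size of its support. Fix a constant $k$. Let $\mathcal P$ be the set of strings with $1\le|P|\le k$, and let $N=|\mathcal P|\le(3n)^k$. For a Hermitian matrix $A$, we write $|A|_1$ and $|A|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms of its vector of Pauli coefficients.

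**Definition 1.1** (following [Liu20]). *The* terms *of $H=\sum_{P\in\mathcal P}a_PP$, where $a_P\in\mathbb R$, are the strings with $a_P\neq0$. If they commute pairwise, $H$ is a* Pauli commuting local Hamiltonian. *The* row *of a string is the vector in $\mathbb F_2^{2n}$ recording which of $Z_1,\dots,Z_n,X_1,\dots,X_n$ anticommute with it. The rows of the terms form the* tableau *of $H$.*

The columns of the tableau are thus indexed by the $2n$ *flips* $Q\in\{X_j,Z_j:j\in[n]\}$. Let $\mathcal P^Q$ consist of the strings in $\mathcal P$ that anticommute with $Q$, and put $H^Q=\sum_{P\in\mathcal P^Q}a_PP$.

**Theorem 1.2.** *Let $\lambda\ge1$ and $\varepsilon,\delta\in(0,\frac12)$ be given. Let $H$ be an unknown Pauli commuting local Hamiltonian satisfying at least one of the following.*

- **(F)** *The rows of the tableau are linearly independent, and $|H|_\infty\le\lambda$.*
- **(S)** *$|H^Q|_1\le\lambda$ for every flip $Q$.*

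*Then, with probability at least $1-\delta$, one can find $\hat H$ with $|\hat H-H|_\infty\le\varepsilon$, using $\mathrm{poly}(n,e^\lambda,1/\varepsilon,\log(1/\delta))$ copies of $\rho$ and expected classical time. Each copy undergoes one layer of single-qubit Clifford gates, chosen in advance, and is then measured in the computational basis.*

This contains [Liu20, Theorem 1.2]. For bounded coefficients, a full-rank tableau gives (F) with $\lambda=O(1)$, and a tableau with $O(\log n)$ non-zero entries per column gives (S) with $\lambda=O(\log n)$. In both cases the cost is polynomial in $n$. Section 4 shows that the conventions of constant locality and bounded coefficients cannot simply be dropped.

No lower bound on the non-zero coefficients is needed. If they all exceed $2\varepsilon$ in magnitude, thresholding $\hat H$ at $\varepsilon$ recovers the terms exactly. Running times count operations on real numbers at unit cost.

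**Sources of the ideas.** Besides interaction screening, we use four known ideas, and prove what we need of each:

- the classical shadow estimator [HKP20], combined with random sampling from a Taylor series (compare [WBC22]);
- the greedy rule of Chow and Liu [CL68], with linear independence in place of acyclicity;
- the Frank–Wolfe method and its standard analysis [FW56, Jag13];
- bounding coefficients from the highest degree downwards, as in [KM17, VML20].

Single-site Pauli probes also appear in [CAN25, SJL26], and [Ber26] uses thresholding to keep its guess inside the true interaction graph. Our contribution is the observation that greedy steps automatically preserve commutativity, which lets the classical arguments run directly on the original qubits.

**Paper organization.** Section 2 states the algorithm and Section 3 analyzes it. Section 4 discusses the hypotheses and what remains open.

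## 2 Main algorithm

Throughout, $\langle A\rangle=\mathrm{Tr}(\rho A)$.

### 2.1 Algorithm overview

Take the example $H=aXX+bYY+cZZ$ from [Liu20], and the flip $Q=Z_1$. Then $H^Q=aXX+bYY$, and $\rho e^{H^Q}\propto e^{-cZZ}$ commutes with $Q$. Screening suggests finding $H^Q$ by minimizing

$$L(G)=\langle e^G\rangle$$

over combinations $G$ of the eight strings that anticommute with $Q$.

These strings do not all commute, and the exponential is not operator convex, so the classical analysis seems to fail. But suppose the current guess $G$ is a combination of $XX$ and $YY$, as $G=0$ is. Then $\rho e^G$ is a combination of $II$, $XX$, $YY$ and $ZZ$, so the signal $\langle e^GP\rangle$ is exactly zero for the other six candidates $P$. A procedure that follows only non-zero signals never meets them.

### 2.2 The two greedy procedures

A *snapshot* is the record obtained by measuring every qubit of one copy of $\rho$ in an independent, uniformly random basis $X$, $Y$ or $Z$. Collecting snapshots is the only quantum step. Below, "estimate" means "estimate to within $\tau$ by Lemma 3.2, from snapshots not used before".

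**Procedure F.** Set $\gamma=e^{-2\lambda}$ and $\tau=\varepsilon\gamma^2/8$.

(1) **Sorting.** Obtain an estimate $m_P$ of $\langle P\rangle$ for each $P\in\mathcal P$. List the strings with $|m_P|>3\tau/\gamma$ in decreasing order of $|m_P|$.

(2) **Selecting.** Go through the list, and keep a string if its row is independent of the rows already kept.

(3) **Reading off.** Output $\hat H=-\sum_{P\text{ kept}}\operatorname{artanh}(m_P)\,P$.

**Procedure S.** Set $K=2(9n)^ke^{2k\lambda}$, $\tau=(\varepsilon/(4K\lambda e^\lambda))^2$ and $T=\lceil\tau^{-2}\rceil$. For each flip $Q$, start from $G_0=0$ and perform steps (1) and (2) for $t=1,\dots,T$.

(1) **Measuring signals.** Obtain an estimate $w_P$ of $\mathrm{Re}\langle e^{G_{t-1}}P\rangle$ for each $P\in\mathcal P^Q$.

(2) **Following the largest.** Take $P$ maximizing $|w_P|$. Put $V_t=-\lambda\,\mathrm{sgn}(w_P)P$ if $|w_P|>\tau$, and $V_t=0$ otherwise. Let $G_t=(V_1+\dots+V_t)/t$.

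(3) **Reading off.** Finally, for each $P\in\mathcal P$, choose a flip $Q$ that anticommutes with $P$, and output the coefficient of $P$ in the corresponding $G_T$.

## 3 Proof techniques

### 3.1 The algebra of the terms, and estimating signals

A product of terms is a Pauli string up to sign, because the terms commute. Let $\mathcal A$ be the real span of these products, including $I$. It is a commutative algebra of Hermitian matrices, it is closed under exponentiation, and it contains $H$, each $H^Q$, and $\rho$. Its elements are simultaneously diagonalizable, so we may apply scalar inequalities to them.

**Lemma 3.1** (No false signals). *If $G\in\mathcal A$ and $P$ is a Pauli string, then $\langle e^GP\rangle$ is real. If it is non-zero, then $P$ is a product of terms up to sign, and in particular $P\in\mathcal A$.*

*Proof.* The matrix $\rho e^G$ lies in $\mathcal A$, and distinct Pauli strings are orthogonal under the trace. □

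**Lemma 3.2** (Estimating signals). *Given $P\in\mathcal P$ and a real combination $G=\sum_{P'\in\mathcal P}g_{P'}P'$ with $|G|_1\le\lambda$, one can estimate $\mathrm{Re}\langle e^GP\rangle$ to within $\tau$, with failure probability at most $\delta'\le\frac12$, from $O(3^ke^{(3^k+1)\lambda}\tau^{-2}\log(1/\delta'))$ snapshots. The expected time per snapshot is $\mathrm{poly}(n,\lambda)$.*

*Proof.* For a string $S$ and a snapshot, let $y_S$ be $3^{|S|}$ times the product of the $\pm1$ outcomes on the support of $S$ if the bases there match $S$, and $0$ otherwise. Then $\mathbb E\,y_S=\langle S\rangle$ and $\mathbb E\,y_S^2=3^{|S|}$.

Draw $R_1,R_2,\dots$ independently, each equal to $\mathrm{sgn}(g_{P'})P'$ with probability $|g_{P'}|/\lambda$, and to $0$ with the remaining probability. Independently draw $J$ from the Poisson distribution of mean $\lambda$. Then

$$\mathbb E[R_1\cdots R_J]=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\Big(\frac G\lambda\Big)^j=e^{-\lambda}e^G .$$

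Write $R_1\cdots R_JP=\omega S$, with $\omega\in\{0,\pm1,\pm i\}$ and $S$ a string of weight at most $k(J+1)$. The variable $e^\lambda\,\mathrm{Re}(\omega)\,y_S$ has mean $\mathrm{Re}\langle e^GP\rangle$, and its second moment is at most $e^{2\lambda}\,\mathbb E\,3^{k(J+1)}=3^ke^{(3^k+1)\lambda}$. Take a median of means of independent repetitions. □

In Sections 3.2 and 3.3 we assume that all estimates are accurate to within $\tau$.

### 3.2 Full-rank tableaux

**Lemma 3.3** (Terms precede their products). *Under (F), Procedure F outputs $\hat H$ with $|\hat H-H|_\infty\le\varepsilon$, and every kept string is a term of $H$.*

*Proof.* By independence, distinct sets of terms have distinct products, even up to sign. Since $e^{-aP}\propto I-\tanh(a)P$, we get

$$\rho=2^{-n}\prod_{P\text{ a term}}\big(I-\tanh(a_P)P\big).\tag{1}$$

So a term has $\langle P\rangle=-\tanh a_P$, of magnitude at most $\tanh\lambda\le1-\gamma$. The expectation of a product of distinct terms is the product of their expectations.

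A listed string $P$ has $|\langle P\rangle|>2\tau/\gamma$, so it is a product of distinct terms up to sign. If it is not itself a term, it has at least two factors, and each factor $P'$ satisfies $|\langle P\rangle|\le(1-\gamma)|\langle P'\rangle|$. Hence

$$|\langle P'\rangle|-|\langle P\rangle|\ge\gamma|\langle P'\rangle|>2\tau ,$$

and all factors of $P$ are listed before $P$. By induction along the list, the kept strings are exactly the listed terms.

For a kept term, $m_P$ is within $\tau$ of $\langle P\rangle$. For an unlisted term, $0$ is within $4\tau/\gamma$ of $\langle P\rangle$. All these numbers have magnitude at most $1-\gamma/2$, and on that range $\operatorname{artanh}$ is $(2/\gamma)$-Lipschitz. Each coefficient therefore has error at most $8\tau/\gamma^2=\varepsilon$. □

### 3.3 Sparse tableaux

Assume (S), fix a flip $Q$, and recall that $L(G)=\langle e^G\rangle$. We show that $G_T$ is close to $H^Q$ first in the value of $L$, then in mean square, and then in every coefficient.

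**Lemma 3.4** (Descent). *Every $G_t$ lies in $\mathcal A$, and $L(G_T)-L(H^Q)\le6\lambda^2e^\lambda\tau$.*

*Proof.* Suppose that $G=G_{t-1}$ lies in $\mathcal A$, as $G_0$ does. If $V_t\ne0$, the chosen string has a non-zero signal, so $V_t\in\mathcal A$ by Lemma 3.1. Thus $G_t\in\mathcal A$ in either case.

Let $w=\max_P|w_P|$. Whether or not $V_t=0$, we have $\langle e^GV_t\rangle\le-\lambda(w-\tau)$. Condition (S) gives $\langle e^GH^Q\rangle\ge-\lambda(w+\tau)$. Write $h_t=L(G_t)-L(H^Q)$. Using $e^x(y-x)\le e^y-e^x$, we obtain

$$\langle e^G(V_t-G)\rangle\le\langle e^G(H^Q-G)\rangle+2\lambda\tau\le-h_{t-1}+2\lambda\tau .$$

Now $G_t=G+(V_t-G)/t$, and $G$, $V_t$ and $G_t$ have operator norm at most $\lambda$. For $|x|,|y|\le\lambda$, Taylor's theorem gives $e^y\le e^x+e^x(y-x)+\frac12e^\lambda(y-x)^2$. Therefore

$$h_t\le h_{t-1}+\frac{-h_{t-1}+2\lambda\tau}{t}+\frac{2\lambda^2e^\lambda}{t^2},
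\qquad\text{that is,}\qquad
t\,h_t\le(t-1)h_{t-1}+2\lambda\tau+\frac{2\lambda^2e^\lambda}{t}.$$

Summing over $t$ and using $\sum_{t\le T}1/t\le2\sqrt T$ gives $h_T\le2\lambda\tau+4\lambda^2e^\lambda/\sqrt T\le6\lambda^2e^\lambda\tau$. □

**Lemma 3.5** (Screening). *If $G\in\mathcal A$ anticommutes with $Q$, then $\langle(G-H^Q)^2\rangle\le2e^\lambda\big(L(G)-L(H^Q)\big)$.*

*Proof.* The matrix $\sigma=\rho e^{H^Q}\propto e^{-(H-H^Q)}$ commutes with $Q$, while $D=G-H^Q$ anticommutes with $Q$. Conjugating by $Q$ shows that $L(G)=\mathrm{Tr}(\sigma e^D)=\mathrm{Tr}(\sigma e^{-D})$. Since $\sigma\succeq e^{-\lambda}\rho$,

$$L(G)=\mathrm{Tr}(\sigma\cosh D)\ge\mathrm{Tr}\,\sigma+\tfrac12\mathrm{Tr}(\sigma D^2)\ge L(H^Q)+\tfrac12e^{-\lambda}\langle D^2\rangle.\qquad\square$$

**Lemma 3.6** (From mean square to coefficients). *Every real combination $D=\sum_{|P|\le k}d_PP$, with the identity allowed, satisfies $|D|_\infty\le K\langle D^2\rangle^{1/2}$.*

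*Proof.* The quantity $\|A\|_\rho=\langle A^2\rangle^{1/2}$ is a norm on Hermitian matrices, and Pauli strings have norm $1$. Every flip $Q$ satisfies $Q\rho Q=\rho e^{2H^Q}\preceq e^{2\lambda}\rho$, so $\|QAQ\|_\rho\le e^\lambda\|A\|_\rho$. The maps $A\mapsto(A\pm QAQ)/2$ therefore increase the norm by a factor of at most $e^\lambda$. They retain the strings that commute, respectively anticommute, with $Q$, and delete the rest.

Fix $P$. For each of the at most $2k$ flips on the support of $P$, apply to $D$ the map that retains $P$. The surviving strings are $P$ and its *extensions*, meaning the other strings that agree with $P$ on its support. With $b=e^{2k\lambda}\|D\|_\rho$, the triangle inequality gives

$$|d_P|\le b+\sum_{P'\text{ extends }P}|d_{P'}| .$$

We claim that $|d_P|\le2b(9n)^{k-|P|}$, by downward induction on $|P|$. For $|P|=k$ the sum is empty. In general there are at most $(3n)^r$ extensions of weight $|P|+r$, so

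$$|d_P|\le b+2b(9n)^{k-|P|}\sum_{r\ge1}3^{-r}\le2b(9n)^{k-|P|}.\qquad\square$$

### 3.4 Completing the proof

*Proof of Theorem 1.2.* Each procedure makes at most $2nNT$ estimates, always with $|G|_1\le\lambda$. Each estimate uses fresh snapshots, so Lemma 3.2 applies conditionally on the past. With $\delta'=\delta/(4nNT)$, all estimates in one run of each procedure are accurate with probability at least $1-\delta$. The cost is as claimed, since $N$, $T$ and $1/\tau$ are polynomial in $n$, $e^\lambda$ and $1/\varepsilon$.

Under (F), Procedure F succeeds by Lemma 3.3. Under (S), Lemmas 3.4–3.6 give, for every flip $Q$,

$$|G_T-H^Q|_\infty\le K\sqrt{12\lambda^2e^{2\lambda}\tau}\le\varepsilon ,$$

so Procedure S succeeds. □

**If the learner is not told which condition holds.** One extra test decides between the procedures. Let $\eta=(\varepsilon/(8KN\lambda))^2$, and run Procedure F with $\eta/N$ in place of $\varepsilon$. Accept its output $\hat H$ if it is well defined, $|\hat H|_\infty\le2\lambda$, and its Gibbs state $\hat\rho$ satisfies $|\mathrm{Tr}(\hat\rho P)-m_P|\le2\eta$ for all $P\in\mathcal P$. Otherwise run Procedure S.

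The test is efficient. The kept strings are independent, and they lie in $\mathcal A$ by Lemma 3.1, so (1) and Gaussian elimination compute each $\mathrm{Tr}(\hat\rho P)$.

Under (F), the test accepts. Indeed, by (1) and Lemma 3.3, $\mathrm{Tr}(\hat\rho P)$ and $\langle P\rangle$ either both vanish or are products of at most $N$ factors in $[-1,1]$, with corresponding factors within $\eta/N$ of each other.

Under (S), we must check that an accepted $\hat H$ is accurate. We have $|\hat H-H|_1\le3N\lambda$. Hence $D=\ln\rho-\ln\hat\rho=\hat H-H+cI\in\mathcal A$ has $|c|\le3N\lambda$ and operator norm at most $6N\lambda$. The inequality $x^2/(1+|x|)\le x(1-e^{-x})$ gives

$$\frac{\langle D^2\rangle}{7N\lambda}\le\langle D(I-e^{-D})\rangle=\mathrm{Tr}\big((\rho-\hat\rho)(\hat H-H)\big)\le3\eta\cdot3N\lambda .$$

Lemma 3.6 now yields $|\hat H-H|_\infty\le8KN\lambda\sqrt\eta=\varepsilon$.

## 4 Discussion

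**Why coefficients and locality must be bounded.** The one-qubit Hamiltonians $aZ$ and $(a+1)Z$, with $a>0$, have Gibbs states within trace distance $e^{-2a}$. So exponential dependence on $\lambda$ is unavoidable.

The locality $k$ is constant in [Liu20], where the $k$-local strings are counted as $\mathrm{poly}(n)$. The sparse case would be false for any $k$ tending to infinity. To see this, let $d=\lceil\ln n\rceil$ and $2\le r\le\min(k,\log_2d)$. On qubits labelled $i$ and $(i,j)$, for $i\in[r]$ and $j\in[d]$, consider

$$H_0=-\sum_{i,j}(Z_i+I)Z_{(i,j)},\qquad H_1=H_0+\prod_{i=1}^r(I-Z_i)-I .$$

These are distinct $k$-local Hamiltonians with coefficients $\pm1$ and at most $2d$ terms on each qubit. Under $H_0$ the spins $1,\dots,r$ are independent, and each equals $-1$ with probability $1/(1+\cosh^d2)\le1/n$. Passing to $H_1$ only lowers the relative weight of the event that all of them equal $-1$. The two Gibbs states are therefore within trace distance $n^{-r}$, and distinguishing them takes $\Omega(n^r)$ copies.

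**Shallow circuits.** Open Problem 4.1 of [Liu20] asks whether shallow circuits suffice for learning Pauli commuting local Hamiltonians. Theorem 1.2 gives a positive answer for both classes in his theorem. It makes no claim about Hamiltonians outside (F) and (S).

**The size of the polynomials.** We chose short arguments over good exponents, and our sample bound is a large polynomial even when $\lambda$ is constant. Classically, logarithmically many samples suffice to recover the structure in that regime [KM17, VML20].

**Open Problem 4.1.** *Under (S), with $k$, $\lambda$, $\varepsilon$ and $\delta$ constant, do $O(\log n)$ snapshots and polynomial time suffice to learn $H$?*
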